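# Sharp bounds for two-point circles and enclosing polygons in the complex extrapolation of the Cayley transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the convex hull of the spectrum of $A\in\mathbb C^{n,n}$ exclude the origin. Hadjidimos and Tzoumas minimized the spectral radius of $(I+\omega A)^{-1}(I-\omega A)$ over complex $\omega$. The minimum is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is determined by an optimal capturing circle. Their algorithm takes a polygon and examines its vertices in pairs and then in triples. We determine what can be lost by omitting the triples, and by enclosing a region in a polygon.

If $\kappa_2$ is the largest value given by a pair of vertices, we find the exact range of $\kappa$. Its upper end is asymptotic to $\kappa_2^{3/2}/4$. The best two-point parameter may need of order $\kappa$ steps instead of $\sqrt\kappa$. For the best enclosing polygon with $l$ vertices we find the worst case exactly: $\kappa$ becomes $\kappa^2$ for $l=3$, and a quantity of order $\kappa^{(l-1)/(l-2)}$ for fixed $l$. To lose at most a fixed factor $\gamma>1$ in the number of steps, $(1+o(1))\ln\kappa/(2\operatorname{arccosh}\gamma)$ vertices suffice, and for disks they are necessary. The exact bounds are attained by Poncelet polygons. A sharp Kantorovich inequality for normal matrices follows.

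*AMS classification:* Primary 65F10; Secondary 15A60, 52A40

*Keywords:* Cayley transform; Extrapolation; Capturing circle; Visibility angle; Jung's inequality; Poncelet polygon

## 1. Introduction and preliminaries

The *extrapolated Cayley transform* of $A\in\mathbb C^{n,n}$ is
$$F_\omega=(I+\omega A)^{-1}(I-\omega A),\qquad \omega\in\mathbb C\setminus\{0\},\quad -1\notin\sigma(\omega A).$$
It occurs in splitting methods of ADI type, and Hadjidimos and Tzoumas [5] found the $\omega$ that minimizes its spectral radius. We first recall their result.

**Definition 1.1.** A nonempty compact set $S\subset\mathbb C$ is *admissible* if its convex hull does not contain the origin $O$. A *capturing disk* of $S$ is a closed disk containing $S$, with center $c$ and radius $R<|c|$. Its *ratio* $R/|c|$ is the sine of half its visibility angle from $O$. We denote the least ratio by $s(S)$ and put
$$\kappa(S)=\frac{1+s(S)}{1-s(S)},\qquad \rho_\omega(S)=\max_{a\in S}\left|\frac{1-\omega a}{1+\omega a}\right|.$$

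The set $|1-\omega a|\le s$ is a disk of ratio $s$. Hence $s(S)=\min_\omega\max_{a\in S}|1-\omega a|$ is the optimal rate of *classical extrapolation* [4,14].

**Theorem 1.1** ([5, Theorems 2.3–2.5]). *For admissible $S$, with $s=s(S)$ and $\kappa=\kappa(S)$,*
$$\rho^*:=\min_\omega\rho_\omega(S)=\frac{s}{1+\sqrt{1-s^2}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This is stated in [5] for polygons. It holds for all admissible sets, because the sets $|1-\omega a|\le\rho|1+\omega a|$ are exactly the disks of ratio $2\rho/(1+\rho^2)$.

For a rate $\rho<1$ put $\nu(\rho)=(1+\rho)/(1-\rho)$. Since $1/\ln(1/\rho)\sim\nu(\rho)/2$ as $\rho\to1$, this measures the number of steps. We have $\nu(s)=\kappa$ and $\nu(\rho^*)=\sqrt\kappa$, so the Cayley transform gains a square root over classical extrapolation.

**Definition 1.2.** The *two-point ratio* of an admissible pair $z,w$ is $|z-w|/(|z|+|w|)$. Its *two-point parameter* is $\omega=(zw)^{-1/2}$, with the root chosen so that $\operatorname{Re}(\omega z)>0$. We denote by $\lambda(S)$ the largest two-point ratio in $S$, and put $\kappa_2(S)=(1+\lambda(S))/(1-\lambda(S))$.

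By formulas (2.9) and (3.1) of [5], these are the optimal ratio and the optimal parameter for $\{z,w\}$.

The algorithm of [5] first computes $\lambda(S)$, where $S$ is the vertex set of a polygon. If the corresponding disk captures $S$, it is optimal [5, Theorem A.1]. Otherwise all triples are examined, and no estimate of the outcome is given. Also, the algorithm needs a polygon. When the eigenvalues are unknown, this must be an enclosure, such as the rectangle of [5, Section 5]. Two problems arise.

**Problem I:** Determine the possible values of $s(S)$ when $\lambda(S)$ is given, and the worst-case performance of the best two-point parameter.

**Problem II:** For $l\ge3$ and $\kappa_0>1$, determine
$$\Lambda_l(\kappa_0)=\sup_{\kappa(S)=\kappa_0}\ \inf_{P\supset S}\kappa(P),$$
where $S$ is admissible and $P$ is an admissible convex polygon with at most $l$ vertices.

Problem I asks for an analogue of Jung's inequality [9] between circumradius and diameter. Liesen and Tichý [10] compare step $m$ of worst-case GMRES for normal matrices with its values on $m+1$ eigenvalues, up to a factor. For $m=1$ the two quantities are $s$ and $\lambda$. A constant factor, however, says nothing when $s$ is near $1$, and this is where we find a change of exponent. Polygonal enclosures of the field of values are constructed in [8], and their use for computing the numerical radius is analyzed in [12]. Poncelet polygons are known to occur in the theory of the field of values [11]. To our knowledge neither problem has been solved before. Our main tool is Jacobi's treatment [7] of Poncelet's closure theorem.

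Section 2 collects the geometric lemmas. Problem I is solved in Section 3 and Problem II in Section 4. Section 5 applies the results to matrices, and Section 6 contains concluding remarks. An appendix supplies the estimates of elliptic functions that we need.

## 2. Capturing circles and Jacobi's parametrization

A capturing disk with center $c$ and ratio $s>0$ is *normalized* by the substitution $a=c(1-s\zeta)$. The disk becomes the closed unit disk $U$, and $O$ becomes the point $\zeta=1/s$. The first lemma is the usual criterion of complex Chebyshev approximation, written in these coordinates.

**Lemma 2.1.** *A normalized capturing disk of ratio $s$ is optimal if and only if the point $\zeta=s$ lies in the convex hull of $S\cap\partial U$.*

**Proof.** Let $s=\sum\pi_j\zeta_j$ be a convex combination of points of $S\cap\partial U$. A disk with center $v$ and radius $r$ that contains $S$ satisfies
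$$r^2\ge\sum\pi_j|\zeta_j-v|^2=1-2s\operatorname{Re}v+|v|^2\ge s^2|v-1/s|^2.$$
So its ratio is at least $s$.

If $s$ is not in the convex hull, there is a real affine function $g(\zeta)=\beta-2\operatorname{Re}(\bar v\zeta)$ that is negative on $S\cap\partial U$ and has $g(s)>0$. By compactness, the disk $|\zeta|^2-1+\varepsilon g(\zeta)\le0$ contains $S$ for small $\varepsilon>0$. Its center is $\varepsilon v$ and its squared radius is $1-\varepsilon\beta+\varepsilon^2|v|^2$. Its squared ratio is therefore $s^2(1-\varepsilon g(s)+O(\varepsilon^2))<s^2$. □

We use the Jacobi functions $\operatorname{am},\operatorname{sn},\operatorname{cn},\operatorname{dn}$ of modulus $0\le k<1$, with $k'=\sqrt{1-k^2}$ and quarter period $K$ [13, Chapter 22]. Put
$$\zeta(u)=-e^{2i\operatorname{am}u},\qquad h(\delta)=\frac{2\operatorname{sn}\delta}{1+\operatorname{dn}\delta},\qquad p=\frac{1-k'}{1+k'}.$$
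The point $\zeta(u)$ runs once around $\partial U$ as $u$ increases by $2K$. The function $h$ increases strictly on $[0,K]$, and $h(K)=2/(1+k')$. The *gaps* of a finite subset of $\partial U$ are the increments of $u$ between cyclically consecutive points. They sum to $2K$.

For $0<\mu\le h(K)$ define
$$\mathcal D(k,\mu)=\{\zeta:\ |\zeta|^2-1+\mu^2q(\zeta)\le0\},\qquad q(\zeta)=1-\tfrac12k^2(1+\operatorname{Re}\zeta).$$
This is a disk, whose center $d$ and radius $r$ are given by
$$d=\tfrac14k^2\mu^2,\qquad r^2=(1+d)^2-\mu^2.\tag{2.1}$$
For $\mu=h(K)$ it reduces to the point $p$. Since $q>0$ on $U$, the disks with $\mu<h(K)$ contain $p$ in their interior, lie in the interior of $U$, and shrink as $\mu$ increases. Since $q(\zeta(u))=\operatorname{dn}^2u$, we also have
$$|\zeta(u)-d|^2-r^2=\mu^2\operatorname{dn}^2u.\tag{2.2}$$

Every disk with center $d\ge0$ and radius $0<r<1-d$ is of this form. Indeed, (2.1) determines $\mu$ and $k<1$, and
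$$\mu(1+k')=\sqrt{(1+d)^2-r^2}+\sqrt{(1-d)^2-r^2}<2.$$

The next two lemmas are essentially due to Jacobi [7] (see also [2]). We prove them in the form needed here.

**Lemma 2.2.** (i) *For every $u$ and $0\le\delta\le2K$,*
$$|\zeta(u+\delta)-\zeta(u)|=h(\delta)\,\big(\operatorname{dn}u+\operatorname{dn}(u+\delta)\big).$$

(ii) *A finite subset of $\partial U$ has $p$ in its convex hull if and only if all its gaps are at most $K$.*

(iii) *Let $0<\mu<h(K)$ and $0<\delta<2K$. The line through $\zeta(u)$ and $\zeta(u+\delta)$ misses the interior of $\mathcal D(k,\mu)$ if and only if $h(\delta)\le\mu$. It is tangent if $h(\delta)=\mu$.*

**Proof.** (i) Let $\alpha=\operatorname{am}u$ and $\beta=\operatorname{am}(u+\delta)$. The chord has length $2\sin(\beta-\alpha)$. Differentiate $\sin(\beta-\alpha)/(\operatorname{dn}u+\operatorname{dn}(u+\delta))$ with respect to $u$, using $\operatorname{am}'=\operatorname{dn}$ and $\operatorname{dn}'=-k^2\operatorname{sn}\operatorname{cn}$. The numerator of the derivative is
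$$k^2\big[\cos(\beta-\alpha)(\sin^2\alpha-\sin^2\beta)+\sin(\beta-\alpha)(\sin\alpha\cos\alpha+\sin\beta\cos\beta)\big].$$
The two terms in brackets equal $\mp\sin(\beta-\alpha)\cos(\beta-\alpha)\sin(\alpha+\beta)$, so they cancel. The quotient thus keeps the value $h(\delta)/2$ that it has at $u=0$.

(ii) By (2.2), $|\zeta(u)-p|=h(K)\operatorname{dn}u$. By (i), the point $p$ then lies on the chord from $\zeta(u)$ to $\zeta(u+K)$, and these are all the chords through $p$. Now $p$ is outside the convex hull exactly when the set lies strictly on one side of such a chord. This happens exactly when some gap exceeds $K$.

(iii) Let $e$ be the distance from $d$ to the line. Let $x_1,x_2$ be the coordinates of the two points along the line, measured from the foot of the perpendicular. By (2.2),
$$\mu\big(\operatorname{dn}u+\operatorname{dn}(u+\delta)\big)=\sqrt{x_1^2+e^2-r^2}+\sqrt{x_2^2+e^2-r^2}.$$
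If $e\ge r$, the right side is at least $|x_1-x_2|$, and strictly larger if $e>r$. If $e<r$, the foot lies between the two points, and the right side is less than $|x_1|+|x_2|=|x_1-x_2|$. Now use (i). □

For $l\ge3$ we write from now on
$$C=\operatorname{cn}(2K/l),\qquad D=\operatorname{dn}(2K/l).$$
We call $\mathcal D_l(k)=\mathcal D(k,h(2K/l))$ the *Poncelet disk*. By (2.1), its center and radius are
$$d=\frac{1-D}{1+D},\qquad r=\frac{2C}{1+D}.\tag{2.3}$$

**Lemma 2.3.** *Let $0<\mu<h(K)$. The disk $\mathcal D(k,\mu)$ lies in a convex polygon $P\subset U$ with at most $l$ vertices if and only if $\mathcal D(k,\mu)\subset\mathcal D_l(k)$.*

**Proof.** Suppose that $P$ exists. Move its vertices to $\partial U$ along the rays from its interior point $p$. This only enlarges $P$. By Lemma 2.2(ii), the largest gap $\delta$ of the new vertices lies in $[2K/l,K]$. By Lemma 2.2(iii), $\mu\ge h(\delta)\ge h(2K/l)$, which gives the inclusion.

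Conversely, the polygon with vertices $\zeta(2jK/l)$, $j=1,\dots,l$, contains $p$, and its sides are tangent to $\mathcal D_l(k)$. So it contains $\mathcal D_l(k)$. □

## 3. The solution to Problem I

### 3.1. The range of the optimal ratio

For $0\le\lambda<1$ put
$$\tau=\sqrt{1-\lambda^2},\qquad J(\lambda)=\frac{\lambda(1+\tau)}{\sqrt{1+2\tau}}.$$
Then
$$1-J(\lambda)^2=\frac{\tau^3(2+\tau)}{1+2\tau}.\tag{3.1}$$
The right side has derivative $6\tau^2(1+\tau)^2/(1+2\tau)^2$ with respect to $\tau$. Hence $J$ is strictly increasing.

**Theorem 3.1.** *Every admissible set satisfies*
$$\lambda(S)\le s(S)\le J(\lambda(S)).\tag{3.2}$$
*Conversely, if $0<\lambda<1$ and $\lambda\le s\le J(\lambda)$, some admissible set of at most three points has $\lambda(S)=\lambda$ and $s(S)=s$. In particular, the largest value of $\kappa(S)$ for given $\kappa_2(S)=\kappa_2$ is $(\frac14+o(1))\kappa_2^{3/2}$ as $\kappa_2\to\infty$.*

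**Proof.** If $z,w$ lie in a disk with center $c$ and radius $R$, the identity $c(z-w)=z(c-w)-w(c-z)$ gives $|c||z-w|\le R(|z|+|w|)$. This proves the left inequality.

For the right one we may assume $s=s(S)>0$. Normalize the optimal disk and choose $k^2=4s/(1+s)^2$. Then $p=s$ and $h(K)=1+s$. The distance from $\zeta(u)$ to $O$ is
$$|\zeta(u)-1/s|=(1+1/s)\operatorname{dn}u.$$
By Lemma 2.2(i), the two-point ratio of $\zeta(u)$ and $\zeta(u+\delta)$ is therefore
$$\frac{s}{1+s}\,h(\delta),\tag{3.3}$$
whatever the value of $u$.

By Lemma 2.1 and Carathéodory's theorem, two or three points of $S\cap\partial U$ have $p$ in their convex hull. By Lemma 2.2(ii), their largest gap lies in $[2K/3,K]$. Hence
$$\lambda(S)\ge\lambda_0:=\frac{s}{1+s}\,h(2K/3).$$
It remains to show that $s=J(\lambda_0)$.

The points $\zeta(0),\zeta(2K/3),\zeta(4K/3)$ have all three two-point ratios equal to $\lambda_0$. The first is the point of $U$ farthest from $O$, and the other two are complex conjugates. Return to the $a$-plane and multiply by a scalar, so that the points become $X>1$ and $e^{\pm iy}$, with $0<y<\pi/2$. For two points that subtend an angle $\theta$ at $O$,
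$$1-\frac{|z-w|^2}{(|z|+|w|)^2}=\frac{2|z||w|(1+\cos\theta)}{(|z|+|w|)^2}.\tag{3.4}$$
With $\tau=\sqrt{1-\lambda_0^2}$ this gives $\cos y=\tau$ and $\tau^2=2X(1+\tau)/(1+X)^2$. Therefore
$$m:=\frac{X+X^{-1}}2=\frac{1+\tau-\tau^2}{\tau^2}.$$
The circle through the three points has
$$c=\frac{X^2-1}{2(X-\tau)},\qquad R^2=c^2-2c\tau+1.\tag{3.5}$$
It follows that
$$1-s^2=\frac{2c\tau-1}{c^2}=\frac{4X(\tau X-1)(X-\tau)}{(X^2-1)^2}=\frac{2\tau m-1-\tau^2}{m^2-1}.$$
The last numerator equals $(2+\tau)(1-\tau^2)/\tau$, and the denominator equals $(1+2\tau)(1-\tau^2)/\tau^4$. By (3.1), $s=J(\lambda_0)$, and (3.2) is proved.

For the converse, take any disk of ratio $s$ and normalize it. The hypothesis says that $\lambda_0\le\lambda\le s$, so (3.3) equals $\lambda$ for some $\delta\in[2K/3,K]$. Let $S=\{\zeta(0),\zeta(\delta),\zeta(2\delta)\}$. Its largest gap is $\delta$, so $\lambda(S)=\lambda$. Lemmas 2.1 and 2.2(ii) give $s(S)=s$.

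Finally, as $\tau\to0$ we have $\kappa_2\sim4/\tau^2$, while $s=J(\lambda)$ gives $\kappa\sim4/(1-s^2)\sim2/\tau^3$. □

**Remark 3.1.** As $\lambda\to0$, $J(\lambda)/\lambda$ tends to Jung's constant $2/\sqrt3$. The triple $\zeta(u),\zeta(u+2K/3),\zeta(u+4K/3)$ is extremal for *every* $u$. Thus a whole Poncelet family takes the place of Jung's equilateral triangle.

### 3.2. Two-point parameters

Theorem 3.1 concerns the estimation of the optimal rate. If a two-point parameter is actually used, more can be lost.

**Theorem 3.2.** (i) *Let $S$ be admissible, and let $z_1,z_2\in S$ lie on the two extreme rays from $O$ that meet $S$. Their two-point parameter satisfies $\rho_\omega(S)\le s(S)$, that is, $\nu(\rho_\omega(S))\le\kappa(S)$.*

(ii) *For $S=\{e^{i\pi/3},e^{-i\pi/3},X\}$ with $X>2$, each of the three pairs gives either $\rho_\omega(S)\ge1$ or*
$$\nu(\rho_\omega(S))\ge\frac{X-2}{2X-1}\,\kappa(S).$$
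*Moreover, $\kappa(S)\ge X$.*

**Proof.** (i) For $a=e^{x+iy}$, $\omega=e^{-x_0-iy_0}$ and $w=(1-\omega a)/(1+\omega a)$ we have
$$\frac{1-|w|^2}{1+|w|^2}=\frac{\cos(y-y_0)}{\cosh(x-x_0)}.\tag{3.6}$$
Scale $S$ so that its optimal parameter is $1$, and put $s=s(S)$ and $t=\sqrt{1-s^2}$. Since $(1-\rho^{*2})/(1+\rho^{*2})=t$, every point of $S$ satisfies $\cos y\ge t\cosh x$, with $|y|<\pi/2$. In particular, $\cosh x\le1/t$ and $\tanh|x|\le s$.

Write $z_j=e^{x_j+iy_j}$, where $y_1\le y\le y_2$ on $S$. The two-point parameter has $x_0=(x_1+x_2)/2$ and $y_0=(y_1+y_2)/2$. On $S$,
$$\cos(y-y_0)\ge\cos\frac{y_2-y_1}2\,\cos y_0=\frac{\cos y_1+\cos y_2}2\ge t\cosh x_0,$$
$$\cosh(x-x_0)\le(1+s^2)\cosh x\cosh x_0\le\frac{1+s^2}{t}\cosh x_0.$$
So (3.6) is at least $(1-s^2)/(1+s^2)$, which means $|w|\le s$.

(ii) The pair $X,e^{\pm i\pi/3}$ has $\omega=X^{-1/2}e^{\mp i\pi/6}$. This makes $\omega e^{\mp i\pi/3}$ purely imaginary, so $\rho_\omega\ge1$. The remaining pair has $\omega=1$, so $\rho_\omega\ge(X-1)/(X+1)$. By (3.5) with $\tau=\frac12$, the circle through $S$ has the diameter $[(X-2)/(2X-1),X]$. Hence $\kappa(S)\le X(2X-1)/(X-2)$. Every capturing disk contains points of moduli $1$ and $X$, so $\kappa(S)\ge X$. □

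Thus, without the triples, the worst-case number of steps is that of classical extrapolation, asymptotically within a factor of two. The gain of a square root is lost.

## 4. The solution to Problem II

For $l\ge3$ and $\kappa>1$ define
$$\Psi_l(\kappa)=\max_{0\le k<1}\frac{(\kappa-1)C}{1+\kappa D},\qquad G_l(\kappa)=\frac{1+\Psi_l(\kappa)}{1-\Psi_l(\kappa)}.\tag{4.1}$$

**Theorem 4.1.** *The function $G_l$ is an increasing bijection of $(1,\infty)$ onto itself, and $\Lambda_l=G_l^{-1}$. Every admissible $S$ with $\kappa(S)=\kappa_0>1$ lies in an admissible convex polygon $P$ with at most $l$ vertices and $\kappa(P)\le G_l^{-1}(\kappa_0)$. If $S$ is a disk, no such polygon has a smaller $\kappa(P)$.*

**Proof.** The quotient in (4.1) is positive and continuous in $k$. By Lemma A.1 it is less than $1$ and tends to $0$ as $k\to1$, so the maximum exists. Its derivative with respect to $\kappa$ is $C(1+D)/(1+\kappa D)^2\in(0,1]$. Hence $\Psi_l$ is continuous and strictly increasing, and it tends to $0$ as $\kappa\to1$. As $\kappa\to\infty$ the quotient tends to $C/D$, which is arbitrarily close to $1$ for $k$ near $1$. This proves the assertion on $G_l$.

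Fix $\kappa$, put $s=(\kappa-1)/(\kappa+1)$, and normalize a disk of ratio $s$. By (2.3), the ratio of $\mathcal D_l(k)$, seen from $O=1/s$, is
$$\frac{r}{1/s-d}=\frac{(\kappa-1)C}{1+\kappa D}.\tag{4.2}$$
Let $s(S)\le\Psi_l(\kappa)$, and take a maximizing $k$. Lemma 2.3 gives an $l$-gon between $\mathcal D_l(k)$ and $U$. In the $a$-plane, multiply this figure by the scalar that takes the center of $\mathcal D_l(k)$ to the center of the optimal disk of $S$. Ratios are unchanged. We obtain an admissible polygon $P\supset S$ with $\kappa(P)\le\kappa$.

Conversely, let $S$ be a disk contained in such a polygon $P$. Then $P$ has a capturing disk of ratio exactly $s$, which we normalize. The disk $S$ contains no vertex of $P$, so it lies in the interior of $U$. Let $v$ be its center. Rotate $S$ and $P$ about the center of $U$ until $v$ becomes $|v|$. Since $|1/s-v|\ge1/s-|v|$, the ratio of $S$ does not decrease. The rotated disk is some $\mathcal D(k,\mu)$, and by Lemma 2.3 it lies in $\mathcal D_l(k)$. By (4.2), $s(S)\le\Psi_l(\kappa)$, that is, $\kappa_0\le G_l(\kappa)$. □

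For triangles and quadrilaterals the elliptic functions can be eliminated.

**Corollary 4.1.** *We have $\Lambda_3(\kappa_0)=\kappa_0^2$. The number $\Lambda_4(\kappa_0)$ is the root $\kappa>1$ of*
$$\frac{\kappa-1}{(1+\kappa^{2/3})^{3/2}}=\frac{\kappa_0-1}{\kappa_0+1}.$$

**Proof.** With $d,r$ as in (2.3), put $\alpha=r/(1+d)=C$ and $\beta=r/(1-d)=C/D$. Then
$$\Psi_l(\kappa)=\frac{\kappa-1}{\min_k\,(1/\alpha+\kappa/\beta)}.$$
The classical relations of Euler and Fuss for polygons inscribed in one circle and circumscribed about another [2] state that $\alpha+\beta=1$ for $l=3$, and $\alpha^2+\beta^2=1$ for $l=4$. At $k=0$ we have $\alpha=\beta$, and $\alpha\to0$ as $k\to1$. So $(\alpha,\beta)$ covers the part $0<\alpha\le\beta$ of the respective curve.

For $l=3$ the minimum is $(1+\sqrt\kappa)^2$, attained at $\beta/\alpha=\sqrt\kappa$. This gives $G_3(\kappa)=\sqrt\kappa$. For $l=4$ the minimum is $(1+\kappa^{2/3})^{3/2}$, attained at $\beta/\alpha=\kappa^{1/3}$. □

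So the optimal Cayley rate of the best triangle around a disk is exactly the classical extrapolation rate of the disk. The next theorem shows how the square root is recovered as vertices are added.

**Theorem 4.2.** *Let $\kappa_0\to\infty$.*

(i) *For fixed $l\ge3$,*
$$\Lambda_l(\kappa_0)\sim\frac{\big((l-1)\kappa_0\big)^{(l-1)/(l-2)}}{4(l-2)}.$$

(ii) *For fixed $\gamma>1$, the least $l$ with $\sqrt{\Lambda_l(\kappa_0)}\le\gamma\sqrt{\kappa_0}$ satisfies*
$$l\sim\frac{\ln\kappa_0}{2\operatorname{arccosh}\gamma}.$$

**Proof.** By (4.1),
$$\frac1{G_l(\kappa)}=\min_kf,\qquad f=\frac{1+C+\kappa(D-C)}{1-C+\kappa(D+C)}.\tag{4.3}$$

(i) Put $\eta=(k'/4)^{2/l}$. If $k\to1$ and $\kappa\eta\to\infty$, Lemma A.1 gives
$$f\sim\frac1{4\kappa\eta}+\eta^{l-2}.\tag{4.4}$$
The right side is least for $\eta^{l-1}=1/(4(l-2)\kappa)$. This choice satisfies both conditions as $\kappa\to\infty$, and it gives the value
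$$(l-1)\big(4(l-2)\kappa\big)^{-(l-2)/(l-1)}.\tag{4.5}$$

In particular, $f\to0$ for a minimizing $k$. This forces $\kappa(D+C)\to\infty$ and then $(D-C)/(D+C)\to0$. By (A.1) and $K\ge\pi/2$, the last quotient is at least $\frac14k'^2\tanh^2(\pi/l)$. Hence $k\to1$, and then $\kappa\eta\to\infty$. So (4.4) also applies to the minimizer, and $1/G_l(\kappa)$ is asymptotic to (4.5). Inverting gives (i).

(ii) Put $\kappa=\gamma^2\kappa_0$ and $u=2K/l$. By (4.3), the required inequality holds if and only if some $k$ satisfies
$$1+C+\kappa(D-C)\le\gamma^2(D+C)+\gamma^2(1-C)/\kappa.\tag{4.6}$$

Suppose that (4.6) holds. Its right side is at most $3\gamma^2$, so $D-C\le3\gamma^2/\kappa$. It follows that $(2\gamma^2-1)C\ge1-O(1/\kappa)$. Since $C\le\operatorname{sech}u$ and $\operatorname{arccosh}(2\gamma^2-1)=2\operatorname{arccosh}\gamma$, we get
$$u\le2\operatorname{arccosh}\gamma+o(1).$$
Also $k'^2\tanh^2(\pi/l)\le D^2-C^2\le6\gamma^2/\kappa$, so $k'=O(l\kappa^{-1/2})$. By (A.1), $k'=\operatorname{dn}K\ge e^{-K}$. Therefore
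$$lu=2K\ge\ln\kappa-2\ln l-O(1).$$
The last two displays give the lower bound on $l$.

For the upper bound fix $0<u_0<2\operatorname{arccosh}\gamma$. Take $k'^2=1/(\kappa\ln\kappa)$ and $l=\lceil2K/u_0\rceil$, so that $l\sim\ln\kappa/u_0$. By (A.1), $D\ge\operatorname{sech}u_0$ and $\kappa(D-C)\le\kappa k'^2/D\to0$. Since $(2\gamma^2-1)\operatorname{sech}u_0>1$, inequality (4.6) holds for large $\kappa$. Finally let $u_0$ approach $2\operatorname{arccosh}\gamma$. □

## 5. Applications to matrices

### 5.1. Support lines and rectangles

The largest eigenvalue of the Hermitian part of $e^{-i\theta}A$ gives a support line of the field of values $W(A)\supset\sigma(A)$ [8]. Suppose that $l$ such lines bound an admissible polygon $P$. The diagonal matrix of the vertices of $P$ has the same $l$ support lines. So no rate better than $\min_\omega\rho_\omega(P)$ can be guaranteed from these data.

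If $W(A)$ is admissible and $\kappa(W(A))=\kappa_0>1$, Theorem 4.1 provides $l$ directions for which $\kappa(P)\le\Lambda_l(\kappa_0)$. No directions do better when $W(A)$ is a disk. This is the case for $\left(\begin{smallmatrix}1&2s_0\\0&1\end{smallmatrix}\right)$, $0<s_0<1$. It is also the limiting case, as $n\to\infty$, for the normal matrices $I+s_0\Pi_n$, where $\Pi_n$ is the cyclic shift.

A general quadrilateral has the exponent $3/2$ in Theorem 4.2(i). A rectangle, however it is rotated, is asymptotically no better than a triangle.

**Theorem 5.1.** *Let $S$ be an admissible disk of ratio $s_0>1/\sqrt2$, and let $\kappa_0=\kappa(S)$. Every admissible rectangle $P\supset S$ satisfies*
$$\sqrt{\kappa(P)}\ge(2s_0-1/s_0)\,\kappa_0.$$

**Proof.** Let $S$ have center $1$ and radius $s_0$. The rectangle contains a square circumscribed about $S$, and the line of one side separates this square from $O$. Let $\varepsilon$ be the distance from $O$ to that line. Let $b$ be the distance from the foot of the perpendicular to the midpoint of the side. Then $(s_0+\varepsilon)^2+b^2=1$, so $\varepsilon\le1-s_0$ and $b^2\le1-s_0^2<s_0^2$.

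The side subtends at $O$ the angle $\pi-\beta$, where
$$\beta=\arctan\frac{\varepsilon}{s_0+b}+\arctan\frac{\varepsilon}{s_0-b}\le\frac{2s_0(1-s_0)}{2s_0^2-1}.$$
Every capturing disk of $P$ has visibility angle at least $\pi-\beta$. Hence $\sqrt{1-s(P)^2}\le\beta/2$, and
$$\sqrt{\kappa(P)}=\frac{1+s(P)}{\sqrt{1-s(P)^2}}\ge\frac{2(1+s_0)}{\beta}\ge(2s_0-1/s_0)\,\kappa_0.\qquad\square$$

*Note:* Theorem 5.1 concerns the Cayley transform of $A$ itself. It does not affect the Hermitian/skew-Hermitian bound of [5, Section 5], which uses only a projection of the rectangle.

### 5.2. A Kantorovich inequality for normal matrices

The quantity
$$T(A)=\min_{x\ne0}\frac{|x^HAx|}{\|x\|_2\|Ax\|_2}$$
is the *total antieigenvalue* of $A$. For a Hermitian positive definite matrix, Kantorovich's inequality expresses it by the two extreme eigenvalues. Expressions in pairs of eigenvalues of a normal matrix are studied in [3,6]. The following corollary shows that the minimum over pairs can differ from $T(A)$, and by exactly how much.

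**Corollary 5.1.** *Let $A$ be normal with admissible spectrum $\{a_j\}$. Let $\theta_{jm}\in[0,\pi)$ be the angle that $a_j$ and $a_m$ subtend at $O$, and put*
$$\tau=\min_{j,m}\frac{2\sqrt{|a_j||a_m|}}{|a_j|+|a_m|}\cos\frac{\theta_{jm}}2.$$
*Then*
$$\tau^{3/2}\sqrt{\frac{2+\tau}{1+2\tau}}\le T(A)\le\tau.$$
*For each $0<\tau<1$, every value in this interval is attained by such a matrix of order at most three.*

**Proof.** By (3.4), $\tau^2=1-\lambda(\sigma(A))^2$. In view of (3.1) and Theorem 3.1, it suffices to show that $T(A)^2=1-s^2$, where $s=s(\sigma(A))$. This is a known minimax identity [1,15], and here it has a short proof.

Let $\pi_j$ be the spectral weights of a unit vector $x$. Then
$$1-\frac{|\sum\pi_ja_j|^2}{\sum\pi_j|a_j|^2}=\min_\omega\sum\pi_j|1-\omega a_j|^2\le s^2.$$
If $s>0$, the weights of Lemma 2.1 give $\sum\pi_ja_j=c(1-s^2)$ and $\sum\pi_j|a_j|^2=|c|^2(1-s^2)$, so equality is attained. The case $s=0$ is trivial. □

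## 6. Concluding remarks

(i) Inequality (3.2) holds for every admissible set. Its sharpness is proved for finite sets, such as the vertex sets used in [5]. Adding other points of the convex hull may increase $\lambda$, and we have not determined the best inequality for convex sets.

(ii) The polygon of Theorem 4.1 is built from the optimal disk of $S$. The lower bound holds however the polygon is found, but we do not address the search for good support directions when this disk is unknown.

(iii) All the rates above refer to a single parameter $\omega$. Products of Cayley transforms with different parameters are not covered.

## Appendix A. Estimates for the Jacobi functions

**Lemma A.1.** *For $0\le k<1$ and $0\le u\le K$,*
$$\operatorname{cn}u\le\operatorname{sech}u\le\operatorname{dn}u,\qquad k'^2\tanh^2u\le\operatorname{dn}^2u-\operatorname{cn}^2u\le k'^2.\tag{A.1}$$
*For fixed $l\ge3$ and $k\to1$, with $\eta=(k'/4)^{2/l}$,*
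$$C\sim D\sim2\eta,\qquad D-C\sim4\eta^{l-1}.$$

**Proof.** For $k>0$,
$$u=\int_{\operatorname{cn}u}^1\frac{d\xi}{\sqrt{(1-\xi^2)(k'^2+k^2\xi^2)}}=\int_{\operatorname{dn}u}^1\frac{d\xi}{\sqrt{(1-\xi^2)(\xi^2-k'^2)}}.$$
The first integrand is at most $1/(\xi\sqrt{1-\xi^2})$, and the second is at least this function. Its integral over $[x,1]$ is $\operatorname{arccosh}(1/x)$. This proves the first pair of inequalities, and $k=0$ follows by continuity. The second pair then follows from $\operatorname{dn}^2u-\operatorname{cn}^2u=k'^2(1-\operatorname{cn}^2u)$.

As $k\to1$ we have $K=\ln(4/k')+o(1)$ [13, Section 19.12], so $\operatorname{sech}(2K/l)\sim2\eta$. Also $k'^2=16\eta^l=o(\eta^2)$. By (A.1), $C\sim D\sim2\eta$ and $D^2-C^2\sim16\eta^l$, which gives the last assertion. □
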